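# Dimension-free nonlinear features using near-isometric normalizing flows on Gaussian input space

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffeomorphism-based dimension reduction approximates a function by a profile applied to the first components of an invertible map. If this map sends the input law exactly to the standard Gaussian, the gradient-based training loss bounds the error with Poincaré constant one. We prove that, for Gaussian inputs, such maps can make the loss small without any curse of dimensionality in the number of features or in the conditioning. For every tolerance $\varepsilon>0$, distortion $L>1$ and regularity $s>1$, there is an integer $m$ with the following property. In any dimension, every scalar function in the unit ball of the Gaussian Sobolev space $\mathbb H^s$ is $\varepsilon$-close in $\mathbb H^1$ to a function of at most $m$ components of a measure-preserving $L$-bi-Lipschitz diffeomorphism. This is false for $L=1$, the case of active subspaces. On an augmented input space, the profile of a $\mathcal C^1$ function can be taken, with high probability, to be its restriction to an ellipsoid spanned by $m$ random inputs. If the distortion may depend on $\varepsilon$ and $s$, one feature and one noise variable suffice to make the feature-space loss small. The condition $s>1$ is sharp: for some Lipschitz functions of $d$ variables, a small loss requires $m\log(2L)\ge cd$, whatever the augmentation. The upper bounds come from a compactness argument and are not explicit.

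**Keywords:** nonlinear dimension reduction, normalizing flows, Poincaré inequality, Wiener chaos, augmented space.

## 1 Introduction

A surrogate for an expensive model with many inputs is usually affordable only after the inputs have been compressed into a few features. Gradients provide a way to choose these features together with an error bound. For Gaussian inputs, the Active Subspace method (Constantine et al., 2014; Zahm et al., 2020) rotates the input space so that the model varies mainly along the first coordinates. The Gaussian Poincaré inequality then controls the error made by discarding the others. The constant in this bound is one in every dimension, but the number of features may be proportional to the dimension, even for the squared Euclidean norm.

Nonlinear features were introduced to remove this limitation (Zhang et al., 2019; Bigoni et al., 2022). Their error bounds involve the Poincaré constants of curved level sets, which may be infinite. In (Verdière et al., 2025), the features are the first components of a diffeomorphism, so that level sets are connected. That paper observes that the constant in feature space is again one if the diffeomorphism is an exact normalizing flow. It replaces this constraint with a penalty, and leaves open both the control of the constant and the a priori choice of the latent and augmented dimensions. The lack of control is also emphasized in (Nouy and Pasco, 2025; Pasco and Nouy, 2026). Behind these questions lies a basic one: does the class of well-conditioned exact normalizing flows, for which the method is certified, contain good feature maps when the dimension is large?

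In this paper we answer this question for standard Gaussian inputs and a fixed number of outputs. If rotations are replaced with measure-preserving diffeomorphisms of any fixed distortion $L>1$, then every function of Sobolev regularity $s>1$ reduces to a number of features which depends only on $L$, $s$, the number of outputs and the relative tolerance. No low-dimensional structure is assumed. The approximation holds for gradients as well as values, so the training losses are small, and every level set has Poincaré constant at most $L^2$. We identify a profile function explicitly, and we show that a single feature suffices at a larger but still dimension-free distortion. We also prove that these guarantees on the loss fail at $s=1$.

The closest earlier results concern distributions. Regularity lemmas express a Gaussian polynomial approximately through boundedly many nearly Gaussian polynomials (De and Servedio, 2014); see (Kane, 2017) for a related decomposition and (Herry et al., 2024; Jones, 2026) for limit versions. In (De et al., 2017; Ghazi et al., 2017), a function is replaced with a function of few variables having nearly the same noise correlations. The random restriction we use is the one of (Ghazi et al., 2017). These works compare statistics of two functions. We show that the two functions are nearly the same after a global change of variables which preserves the measure exactly and all distances approximately. The junta theorem for norms of (De et al., 2024) is of a different nature, since its error is relative to the size of the norm rather than to its fluctuations.

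Our results concern existence. We give no explicit value for the number of features, and no bound on the size of a network representing the flow.

Section 2 states the results. Section 3 constructs the flow, and Section 4 applies it on an augmented space. Section 5 treats the case of one feature and Section 6 explains the lower bound. Proofs are collected in the appendices.

## 2 Problem statement and main results

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, let $\mathbf X\sim\gamma_d$ and let $u:\mathbb R^d\to\mathbb R^q$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_p$ for the Gaussian $\mathbb L^p$ norm. Gradients of scalar functions are columns, and $\nabla$ of a vector-valued map is its Jacobian.

The $j$-th Wiener chaos $\mathcal H_j$ is the eigenspace of $\mathcal A=x\cdot\nabla-\Delta$ for the eigenvalue $j$. With $\Pi_j$ the orthogonal projector onto $\mathcal H_j$, we set
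$$\|u\|_{\mathbb H^s}^2=\sum_{j\ge0}(1+j)^s\|\Pi_ju\|_2^2 .$$
Thus $\|u\|_{\mathbb H^1}^2=\|u\|_2^2+\|\nabla u\|_2^2$ and $\|u\|_{\mathbb H^2}^2=\|u\|_2^2+3\|\nabla u\|_2^2+\|\nabla^2u\|_2^2$. A polynomial $P$ of degree at most $K$, with values in any Euclidean space, satisfies
$$\|\nabla P\|_2^2\le K\|P\|_2^2,\qquad \|P\|_p\le(p-1)^{K/2}\|P\|_2\quad(p\ge2),\tag{1}$$
the second inequality being hypercontractivity (Nourdin and Peccati, 2012, Chapter 2).

**Definition 1** *For $L\ge1$, we denote by $\mathcal D_L^d$ the set of $\mathcal C^\infty$-diffeomorphisms $\varphi$ of $\mathbb R^d$ such that $\varphi(\mathbf X)\sim\gamma_d$ and both $\varphi$ and $\varphi^{-1}$ are $L$-Lipschitz.*

Composition with such a map preserves $\mathbb L^p$ norms and multiplies the $\mathbb L^p$ norm of a gradient by at most $L$. For $\varphi\in\mathcal D_L^d$ and $g=(\varphi_1,\dots,\varphi_m)$, the reconstruction error and the two losses of (Verdière et al., 2025) are
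$$\mathcal E(g)=\min_f\|u-f\circ g\|_2^2,\qquad \mathcal J_m^{\rm FS}(\varphi)=\|\nabla_\perp(u\circ\varphi^{-1})\|_2^2,\qquad \mathcal J_m^{\rm IS}(g)=\|\nabla u\,\Pi_{\ker\nabla g}\|_2^2 .$$
Here $\nabla_\perp=(\partial_{m+1},\dots,\partial_d)$, $\nabla u$ is the $q\times d$ Jacobian, and $\Pi_{\ker\nabla g}$ projects onto the tangent space of the level set.

The law of $\mathbf X$ given $g(\mathbf X)=z$ is the image of $\gamma_{d-m}$ under the $L$-Lipschitz map $\varphi^{-1}(z,\cdot)$. Its Poincaré constant is therefore at most $L^2$ for every $z$. Moreover, for every $f\in\mathbb H^1$,
$$\mathcal E(g)\le\mathcal J_m^{\rm FS}(\varphi)\le L^2\mathcal J_m^{\rm IS}(g)\le L^2\|u-f\circ g\|_{\mathbb H^1}^2.\tag{2}$$
The first inequality is the Gaussian Poincaré inequality in the last $d-m$ variables. The other two hold because $\nabla_\perp\varphi^{-1}$ takes values in $\ker\nabla g$, on which $\nabla(f\circ g)$ vanishes. Our main result makes all the terms of (2) small.

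**Theorem 2** *Let $s>1$, $q\ge1$, $L>1$ and $\varepsilon>0$. There exist integers $m,K$, depending only on these parameters, with the following property. For every $d$ and every $u\in\mathbb H^s(\gamma_d;\mathbb R^q)$, there are $\varphi\in\mathcal D_L^d$ and a polynomial $f$ of degree at most $K$ such that $g=(\varphi_1,\dots,\varphi_{\min(m,d)})$ satisfies*
$$\|u-f\circ g\|_{\mathbb H^1}\le\varepsilon\|u\|_{\mathbb H^s}.$$
*The same statement holds for every $s>0$ if the left-hand side is replaced with $\|u-f\circ g\|_2$.*

The condition $L>1$ is necessary. The set $\mathcal D_1^d$ is the orthogonal group, and
$$u(x)=(\|x\|^2-d)/\sqrt{2d}\tag{3}$$
has $\|u\|_{\mathbb H^s}^2=3^s$, while $\mathcal E(g)=1-m/d$ for any $m$ orthonormal linear features.

The next result identifies the profile. We add $k$ Gaussian noise variables and write $\overline u(\xi,x)=u(x)$ on $\mathbb R^k\times\mathbb R^d$. Losses of maps in $\mathcal D_L^{k+d}$ refer to $\overline u$. Given independent copies $\mathbf X^{(1)},\dots,\mathbf X^{(m)}$ of $\mathbf X$, define
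$$Ru(z)=u\left(\frac{z_1\mathbf X^{(1)}+\dots+z_m\mathbf X^{(m)}}{\|z\|}\right),\qquad z\in\mathbb R^m\setminus\{0\}.\tag{4}$$

**Theorem 3** *Let $s>1$, $q\ge1$, $L>1$ and $\varepsilon>0$. There exists $m_0$ such that the following holds for all $m\ge m_0$, all $d$ and all $u\in\mathcal C^1\cap\mathbb H^s(\gamma_d;\mathbb R^q)$. With probability at least $1-\varepsilon$ over the sample, there is $\varphi\in\mathcal D_L^{m+d}$ such that $g=(\varphi_1,\dots,\varphi_m)$ satisfies*
$$\|\overline u-(Ru)\circ g\|_{\mathbb H^1}\le\varepsilon\|u\|_{\mathbb H^s}.$$

Features can also be traded for distortion.

**Theorem 4** *Let $s>1$, $q\ge1$ and $\varepsilon>0$. There exists $L$ such that, for every $d$ and every $u\in\mathbb H^s(\gamma_d;\mathbb R^q)$, some $\varphi\in\mathcal D_L^{1+d}$ satisfies*
$$\mathcal E(\varphi_1)\le\mathcal J_1^{\rm FS}(\varphi)\le\varepsilon^2\|u\|_{\mathbb H^s}^2 .$$

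Finally, these bounds on the loss do not extend to $s=1$.

**Theorem 5** *There are universal constants $c,C>0$ such that, for all large $d$, there is a smooth $1$-Lipschitz function $u:\mathbb R^d\to[0,1]$ with $\|u\|_{\mathbb H^2}^2\le Cd$ and*
$$\mathcal J_m^{\rm FS}(\varphi)\ge c-C\,\frac{m\log(2L)}{d}$$
*for all $k\ge0$, $L\ge1$, $1\le m\le k+d$ and $\varphi\in\mathcal D_L^{k+d}$.*

Taking $d$ of order $\varepsilon^{-2}$ also gives a quantitative limit for $s=2$. For small $\varepsilon$, a bound $\mathcal J_m^{\rm FS}\le\varepsilon^2\|u\|_{\mathbb H^2}^2$ valid for all $u$ requires $m\log(2L)\ge c'\varepsilon^{-2}$, with $c'>0$ universal.

**Remark 6** *For $\|u\|_{\mathbb H^s}\le1$, the profiles in Theorem 2 lie in a bounded subset of a finite-dimensional space. After doubling $\varepsilon$, they can be chosen from a finite list independent of $d$. Thus the embedding $\mathbb H^s\subset\mathbb H^1$, whose compactness is not uniform in the dimension, becomes uniformly compact up to near-isometric normalizing flows.*

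**Remark 7** *If the input is uniform on $[0,1]^d$, the theorems apply to $u\circ T$, where $T$ is the componentwise normal distribution function. The $\mathbb H^2$ norm of $u\circ T$ is at most a universal constant times the usual $H^2$ norm of $u$ on the cube. Distortion is then measured in the Gaussian coordinates.*

## 3 Rotation of nonlinear coordinates by a normalizing flow

Consider first the function (3), together with $w'(\xi)=(\|\xi\|^2-m)/\sqrt{2m}$. For large $d$ and $m$, these two functions have orthogonal gradients, both of length close to $\sqrt2$ at most points, and Hessians of small operator norm. They behave like two Cartesian coordinates. A quarter turn in their plane should replace $u$ with $w'$, which depends on only $m$ variables. We make this precise for the following families.

**Definition 8** *Fix positive integers $\lambda_1,\dots,\lambda_r$. A sequence of maps $W_\nu:\mathbb R^{n_\nu}\to\mathbb R^r$, $\nu\ge1$, is a Gaussian system with degrees $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_r)$ if $W_{\nu,i}\in\mathcal H_{\lambda_i}$ and, under $\gamma_{n_\nu}$,*
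$$\mathbb E[W_\nu W_\nu^\top]\to I_r,\qquad \mathbb E[W_{\nu,i}^4]\to3\quad(1\le i\le r).$$

The next proposition is the central construction of the paper. It is proved in Appendix A.

**Proposition 9** *Let $W_\nu$ be a Gaussian system with degrees $\Lambda$, and let $J$ be a skew-symmetric matrix commuting with $\Lambda$. There are $L_\nu\to1$ and $\psi_\nu\in\mathcal D_{L_\nu}^{n_\nu}$ such that, for every polynomial $F$,*
$$\|F(W_\nu\circ\psi_\nu)-F(e^JW_\nu)\|_{\mathbb H^1}\to0.$$

The map $\psi_\nu$ is the flow of the Gaussian divergence of a skew-symmetric matrix field. This classical device ensures that the measure is preserved; see (Hu et al., 2002) for Wiener space. Because $J$ only mixes coordinates of equal degree, the leading term of the Jacobian of the velocity is skew-symmetric too. To obtain a near-isometry at every point, and not only at typical points, we switch off the matrix field at a logarithmically slow rate, as in the slow rotations of (John, 1961).

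## 4 Dimension augmentation to identify the profile function

Proposition 9 is useful because Gaussian systems generate all polynomials. This is a sequential form of the regularity lemma of (De and Servedio, 2014), and we do not claim it as new. Appendix B gives a short proof in the Hilbert-space style of (Herry et al., 2024; Jones, 2026).

**Proposition 10** *Let $P_\nu:\mathbb R^{d_\nu}\to\mathbb R^q$ be polynomials of degree at most $K$ with $\|P_\nu\|_2\le1$, and let $\eta>0$. Along a subsequence, there are a Gaussian system $w_\nu$ and a fixed polynomial $F$ such that $\|P_\nu-F(w_\nu)\|_{\mathbb H^1}\le\eta$. The polynomial $F$ has degree at most $K$ when its $i$-th variable is given weight $\lambda_i$.*

The restriction (4) produces a copy of a Gaussian system in the noise variables, with the same degrees. This is the content of the next statement, proved in Appendix C.

**Proposition 11** *For $m\ge3$ and $v\in\mathcal C^1\cap\mathbb H^1$, we have*
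$$\mathbb E\|Rv\|_{\mathbb H^1}^2\le2\|v\|_{\mathbb H^1}^2.\tag{5}$$
*Let $w_\nu$ be a Gaussian system on $\mathbb R^{d_\nu}$, let $R_\nu$ be defined with $m_\nu\to\infty$ samples, and set $w'_{\nu,i}=\Pi_{\lambda_i}R_\nu w_{\nu,i}$. For every polynomial $F$, we have in probability*
$$\|F(w'_\nu)-R_\nu(F(w_\nu))\|_{\mathbb H^1}\to0,\qquad \int F(w'_\nu)\,{\rm d}\gamma_{m_\nu}-\int F(w_\nu)\,{\rm d}\gamma_{d_\nu}\to0 .$$

No relation between $m_\nu$ and $d_\nu$ is required, which is why the final result is dimension-free. Exchanging $w_\nu$ with $w'_\nu$ gives the polynomial case.

**Proposition 12** *For $K,q\ge1$, $L>1$ and $\delta>0$, there is $m_0\ge3$ with the following property. Let $m\ge m_0$, and let $P:\mathbb R^d\to\mathbb R^q$ be a polynomial of degree at most $K$ with $\|P\|_2\le1$. With probability at least $1-\delta$, there are $\psi\in\mathcal D_L^{m+d}$ and a polynomial $f$ of degree at most $K$ in the first $m$ variables such that*
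$$\|\overline P\circ\psi-f\|_{\mathbb H^1}+\|f-RP\|_{\mathbb H^1}<\delta .$$

Theorem 3 follows by truncating the chaos expansion. It is essential here that $L$ does not depend on $K$, since the flow multiplies the truncation error by $L$. For Theorem 2, the least influential inputs play the role of the noise variables. Details are in Appendix D.

## 5 Reduction to a single feature

Once the number of features is bounded, a Lipschitz curve can visit their distribution to any fixed accuracy. The following proposition implements this idea with an exact normalizing flow. It is proved, together with Theorem 4, in Appendix E.

**Proposition 13** *For $n\ge1$ and $0<\eta<1$, there are $L$ and a map $(t,y)\mapsto(\theta_0(t,y),\theta_1(t,y))\in\mathbb R\times\mathbb R^n$ in $\mathcal D_L^{1+n}$ such that $\|\nabla_y\theta_1\|_{\rm op}\le3$ everywhere, and $\|\nabla_y\theta_1\|_{\rm op}\le\eta$ outside a set of Gaussian measure at most $\eta$.*

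## 6 Lower bound for Lipschitz functions

The function of Theorem 5 is a sum of disjoint bumps of height of order $d^{-1/2}$. Each occupies an exponentially small set, and together they cover a fixed fraction of the measure. The geometry is related to the foams of (Kindler et al., 2008), and our construction uses the low-temperature Gibbs weights of the random energy model (Derrida, 1981).

A normalizing flow preserves the total entropy of the squared bumps, which is of order one. A logarithmic Sobolev inequality shows that $m$ features account for at most about $m\log(2L)/d$ of it. The remainder must appear in the loss, as we prove in Appendix F. For this function $\mathcal E(g)\le1/d$ for every $g$, so it is the gradient certificate which fails. This agrees with the $\mathbb L^2$ part of Theorem 2.

## 7 Conclusion

For Gaussian inputs, a fixed number of outputs and Sobolev regularity above one, exact normalization and near-perfect conditioning are compatible with a number of features independent of the dimension. At Lipschitz regularity, a small loss can require linearly many features or an exponentially large distortion. The main remaining problem is quantitative. For fixed $L$ and $s=2$, we do not know whether a number of features polynomial in $1/\varepsilon$ suffices. Our theorems also give no reduction for autoencoders, where the number of outputs grows with the dimension.

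## Appendix A. Proof of Proposition 9

We use the following facts from (Nourdin and Peccati, 2012, Chapter 2). An element of $\mathcal H_j$ on $\mathbb R^n$ is a multiple integral $I_j(T)$ of a symmetric $j$-tensor, with $\|I_j(T)\|_2^2=j!\|T\|^2$ and $\partial_\alpha I_j(T)=jI_{j-1}(T(\alpha,\cdot))$. On a general tensor, $I_j$ acts through symmetrization, which does not increase the norm. With $\otimes_l$ denoting the contraction of $l$ indices,
$$I_j(T)I_{j'}(T')=\sum_{l=0}^{\min(j,j')}l!\binom jl\binom{j'}l I_{j+j'-2l}(T\otimes_lT').\tag{6}$$
Let $\|T\|_{(l)}$ be the operator norm of $T$ viewed as an $n^l\times n^{j-l}$ matrix. Contractions are matrix products, so
$$\|T\otimes_lT'\|\le\|T\|_{(l)}\|T'\|,\qquad \|T\|_{(l)}^2\le\|T\otimes_lT\|.\tag{7}$$
Suppose $\|I_j(T_\nu)\|_2\to1$. The fourth moment theorem (Nualart and Peccati, 2005, Theorem 1) states that $\mathbb E[I_j(T_\nu)^4]\to3$ if and only if $\|T_\nu\otimes_lT_\nu\|\to0$ for all $1\le l<j$. By (7),
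$$\mathbb E[I_j(T_\nu)^4]\to3\quad\Longleftrightarrow\quad\|T_\nu\|_{(l)}\to0\ \text{ for all }1\le l<j.\tag{8}$$
For $j=1$ both sides hold automatically.

We now omit the index $\nu$, which we may assume large. Constants $C$ depend only on $\Lambda$, $J$ and a fixed smooth function $b:\mathbb R\to[0,1]$ with $b=0$ on $(-\infty,1/4]$ and $b=1$ on $[1/2,\infty)$.

**Step 1: the error terms.** Set
$$D=\nabla W\in\mathbb R^{r\times n},\qquad G=J\Lambda^{-2},\qquad Y=\sum_{i,j}G_{ij}\nabla^2W_i\nabla W_j .$$
Both $G$ and $J\Lambda^{-1}$ are skew-symmetric. We claim that the polynomial map
$$Q=\big(DD^\top-\Lambda,\ (\nabla^2W_1)^2,\dots,(\nabla^2W_r)^2,\ Y\big)$$
tends to zero in $\mathbb L^2$. This is the standard contraction computation, as in (Nourdin et al., 2009).

Write $W_i=I_{\lambda_i}(T_i)$. By (6), $\nabla W_i\cdot\nabla W_j$ is a fixed linear combination of the integrals of $T_i\otimes_lT_j$, with $1\le l\le\min(\lambda_i,\lambda_j)$. Each nonconstant term has $l<\max(\lambda_i,\lambda_j)$, and tends to zero by (7) and (8). The mean is $\lambda_i\mathbb E[W_iW_j]$, which tends to $\Lambda_{ij}$.

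Similarly, the entry $(\alpha,\beta)$ of $(\nabla^2W_i)^2$ is a fixed linear combination of the integrals of $T_i(\alpha,\cdot)\otimes_lT_i(\beta,\cdot)$, with $1\le l<\lambda_i$. Summing over the entries gives
$$\|(\nabla^2W_i)^2\|_2^2\le C\sum_{1\le l<\lambda_i}\|T_i\otimes_lT_i\|^2\to0 .$$
Finally, $\|\nabla^2W_i\|_{\rm op}^2\le\|(\nabla^2W_i)^2\|$. Hence $\|Y\|_2^2\le C\sum_{i,j}\|(\nabla^2W_i)^2\|_2\|\nabla W_j\|_4^2$, which tends to zero by (1).

**Step 2: a slowly varying cutoff.** Define
$$S=\nu^{-1}+\sum_{l\ge0}\|\nabla^lQ\|^2,\qquad \ell=-\log\mathbb E[S].$$
The degree of $Q$ is bounded, so (1) gives $\ell\to\infty$. For a unit vector $e$, the Cauchy–Schwarz inequality yields $|\partial_eS|\le2S$ and $|\partial_e^2S|\le4S$. Therefore $\|\nabla\log S\|\le2$ and $\|\nabla^2\log S\|_{\rm op}\le8$ everywhere. Let
$$\chi=b\Big(\frac{-\log S}{\ell}\Big),\qquad \zeta(w)=1-b\Big(\frac{\log(1+\|w\|^2)}{\log\ell}\Big),\qquad a=\chi\,\zeta(W).$$
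These functions satisfy
$$\|\nabla\chi\|+\|\nabla^2\chi\|_{\rm op}\le\frac C\ell,\qquad (1+\|w\|)\|\nabla\zeta(w)\|+\|\nabla^2\zeta(w)\|_{\rm op}\le\frac C{\log\ell}.$$
On the support of $a$ we have $S\le e^{-\ell/4}$, and hence
$$\|W\|\le\ell^{1/4},\quad\|D\|\le C,\quad\|\nabla^2W_i\|_{\rm op}\le e^{-\ell/16},\quad\|Y\|+\|\nabla Y\|\le2e^{-\ell/8}.\tag{9}$$
The chain rule then gives, everywhere,
$$(1+\|W\|)\|\nabla a\|+\|\nabla^2a\|_{\rm op}\le C/\log\ell.\tag{10}$$
Moreover $a=1$ on the open set $\Omega=\{S<e^{-\ell/2},\ 1+\|W\|^2<\ell^{1/4}\}$, and $\gamma_n(\Omega)\to1$ by Markov's inequality.

**Step 3: the flow.** The matrix field $B=aD^\top GD$ is skew-symmetric. Identifying $\gamma_n$ with its density, define
$$V_\alpha=-\gamma_n^{-1}\sum_\beta\partial_\beta(\gamma_nB_{\alpha\beta}).$$
Skew-symmetry gives ${\rm div}(\gamma_nV)=0$. Since $\mathcal AW=\Lambda W$, expanding the derivative yields
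$$V=aD^\top J\Lambda^{-1}W-aY-D^\top GD\,\nabla a .$$
The Jacobian of this field is
$$\begin{aligned}\nabla V={}&aD^\top J\Lambda^{-1}D+a\sum_i(J\Lambda^{-1}W)_i\nabla^2W_i+D^\top J\Lambda^{-1}W\,\nabla a^\top-\nabla(aY)\\&-\sum_{i,j}G_{ij}\Big[(\nabla W_j\cdot\nabla a)\nabla^2W_i+\nabla W_i\big(\nabla^2W_j\nabla a+\nabla^2a\,\nabla W_j\big)^\top\Big].\end{aligned}$$
The first term is skew-symmetric and has operator norm at most $C$. By (9) and (10), each other term has operator norm at most $C/\log\ell$. Integrating along segments, we obtain for all $x,y$
$$|(V(x)-V(y))\cdot(x-y)|\le\frac C{\log\ell}\|x-y\|^2 .$$
The field $V$ is smooth and bounded, so its flow $\psi^t$ is complete. It preserves $\gamma_n$ by Liouville's theorem. Grönwall's lemma gives $\psi^t\in\mathcal D^n_{L_\nu}$ for $|t|\le1$, with $L_\nu=\exp(C/\log\ell)\to1$.

**Step 4: the action on $W$.** Write $\|v\|_{1,p}=\|v\|_p+\|\nabla v\|_p$, and let $E=DV-JW$. On $\Omega$,
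$$E=(DD^\top-\Lambda)J\Lambda^{-1}W-DY,$$
so that $\|E\|+\|\nabla E\|\le C\ell^{1/4}e^{-\ell/4}$ there. On all of $\mathbb R^n$ we have $\|E\|+\|\nabla E\|\le C(1+\|W\|+\|D\|)$. This follows from (9), (10) and Step 3 on the support of $a$, and from $E=-JW$ outside it. By (1), $W$ and $D$ are bounded in every $\mathbb L^p$. Since $\gamma_n(\Omega)\to1$, it follows that $\|E\|_{1,p}\to0$ for every finite $p$.

Now $\frac{\rm d}{{\rm d}t}(W\circ\psi^t)=J\,W\circ\psi^t+E\circ\psi^t$, so that
$$W\circ\psi^1-e^JW=\int_0^1e^{(1-t)J}E\circ\psi^t\,{\rm d}t .$$
Thus $\|W\circ\psi^1-e^JW\|_{1,p}\le L_\nu\|E\|_{1,p}\to0$. Both $W\circ\psi^1$ and $e^JW$ are bounded in all these norms. The chain rule and Hölder's inequality give the claim for every polynomial $F$, with $\psi_\nu=\psi^1$. ∎

## Appendix B. Proof of Proposition 10

We take limits along a fixed nonprincipal ultrafilter. Let $E_j$ be the space of $\mathbb L^2$-bounded sequences of scalar polynomials of degree at most $j$ on $\mathbb R^{d_\nu}$, modulo null sequences. With the scalar product $\lim\mathbb E[v_\nu v'_\nu]$, it is an ultraproduct of Hilbert spaces and hence a Hilbert space. By (1), multiplication $E_j\times E_{j'}\to E_{j+j'}$ is well defined and continuous.

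For $j\ge1$, let $N_j\subset E_j$ be the linear subspace of classes $(I_j(T_\nu))$ with $\lim\|T_\nu\|_{(l)}=0$ for all $1\le l<j$. Let $A_j\subset E_j$ be the closed span of the constants and of the products of elements of $N_{j_1},\dots,N_{j_t}$ with $j_1+\dots+j_t\le j$.

We show by induction that $A_j=E_j$, the case $j=0$ being clear. By the induction hypothesis and continuity, $A_j$ contains $E_{j-1}$ and all products $E_lE_{j-l}$ with $1\le l<j$. Let $v\in E_j$ be orthogonal to $A_j$. Since $v\perp E_{j-1}$, we can write $v=(I_j(T_\nu))$. For $1\le l<j$, choose unit tensors $U_\nu,U'_\nu$ with $\langle T_\nu,U_\nu\otimes U'_\nu\rangle=\|T_\nu\|_{(l)}$. By (6),
$$0=\lim\mathbb E[I_j(T_\nu)I_l(U_\nu)I_{j-l}(U'_\nu)]=j!\lim\|T_\nu\|_{(l)} .$$
Hence $v\in N_j\subset A_j$, and so $v=0$.

The $q$ components of $(P_\nu)$ can therefore be approximated, with total error less than $\eta/\sqrt{K+1}$, by finite combinations of such products. Choose an orthonormal basis of the finite-dimensional subspace of each $N_j$ that is used. Representatives of these bases form a map $w_\nu$, and the approximation reads $F(w_\nu)$ with $F$ of weighted degree at most $K$.

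Only finitely many numerical limits are involved, so they are ordinary limits along a subsequence. Along it, $w_\nu$ is a Gaussian system by (8), and (1) gives the $\mathbb H^1$ bound. ∎

## Appendix C. Proof of Proposition 11

It suffices to consider scalar $v$. Let $M$ be the matrix with columns $\mathbf X^{(i)}$ and let $\hat z=z/\|z\|$. Then
$$Rv(z)=v(M\hat z),\qquad\nabla Rv(z)=\|z\|^{-1}(I_m-\hat z\hat z^\top)M^\top\nabla v(M\hat z).$$
For each $M$, the function $Rv$ is bounded and its gradient is $O(1/\|z\|)$, so $Rv\in\mathbb H^1$ when $m\ge3$. For fixed $z$, the vector $M\hat z$ has law $\gamma_d$ and is independent of $M(I_m-\hat z\hat z^\top)$. Therefore
$$\mathbb E\|Rv\|_p^p=\|v\|_p^p,\qquad\mathbb E\|\nabla Rv\|_p^p=\kappa_{m,p}\|\nabla v\|_p^p,\tag{11}$$
where $\kappa_{m,p}=\int\|y\|^p{\rm d}\gamma_{m-1}\int\|z\|^{-p}{\rm d}\gamma_m$. For fixed $p$ this constant tends to one, and $\kappa_{m,2}=(m-1)/(m-2)\le2$. This proves (5).

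Mehler's formula gives, for a polynomial $v$,
$$\mathbb E[Rv(z)Rv(z')]=\sum_j\|\Pi_jv\|_2^2\,(\hat z\cdot\hat z')^j.\tag{12}$$
Let $v\in\mathcal H_\lambda$ have norm one, and put $\mu_j=\mathbb E\|\Pi_jRv\|_2^2$. These numbers sum to one. Averaging (12) over standard Gaussian vectors $\mathbf Z,\mathbf Z'$ with correlation $\rho\in(0,1)$ yields
$$\sum_j\mu_j\rho^j=\mathbb E[(\hat{\mathbf Z}\cdot\hat{\mathbf Z}')^\lambda].$$
The right-hand side depends only on $m,\lambda,\rho$, and tends to $\rho^\lambda$ by the law of large numbers. The continuity theorem for generating functions gives $\mu_\lambda\to1$. By (11), we also have $\sum_jj\mu_j=\kappa_{m,2}\lambda\to\lambda$. Hence $\sum_{j\ne\lambda}(1+j)\mu_j\to0$, uniformly in $d$ and $v$. In particular,
$$\mathbb E\|R_\nu w_\nu-w'_\nu\|_{\mathbb H^1}^2\to0 .$$

Fix $p\ge2$. By (1) and (11), the maps $R_\nu w_\nu$, $w'_\nu$ and their gradients are bounded in $\mathbb L^p$ of the joint law of $(M,z)$, for large $\nu$. For $w'_\nu$ we use $\|w'_\nu\|_{1,p}\le C_p\|R_\nu w_\nu\|_2\le C_p\|R_\nu w_\nu\|_p$. By interpolation, the difference and its gradient tend to zero in each of these spaces. Since $R_\nu(F(w_\nu))=F(R_\nu w_\nu)$, Hölder's inequality gives the first limit.

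For independent $\mathbf Z,\mathbf Z'$, the odd moments of $\hat{\mathbf Z}\cdot\hat{\mathbf Z}'$ vanish and its even moments of positive order are at most $1/m$. By (12), the random variable $\int Rv\,{\rm d}\gamma_m$, whose mean is $\int v\,{\rm d}\gamma_d$, has variance at most $\|v\|_2^2/m$. Taking $v=F(w_\nu)$ and using the first limit gives the second. ∎

## Appendix D. Proofs of Proposition 12 and Theorems 2 and 3

**Proposition 12.** The set of samples for which $\psi$ and $f$ exist is open, since $RP\in\mathbb H^1$ depends continuously on the sample. Suppose the statement is false. Then there are $m_\nu\to\infty$ and polynomials $P_\nu$ for which the complementary event has probability greater than $\delta$.

Choose $\eta>0$ with $L\eta<\delta/2$ and $8\eta^2<\delta^3$. Proposition 10 provides a subsequence, a system $w_\nu$ and a polynomial $F$. Place all samples on one probability space and define $w'_\nu$ as in Proposition 11. Apply that proposition to $F$ and to the monomials occurring in Definition 8. Along a further deterministic subsequence, these finitely many limits hold almost surely.

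Then, almost surely, $W_\nu(\xi,x)=(w'_\nu(\xi),w_\nu(x))$ is a Gaussian system with degrees ${\rm diag}(\Lambda,\Lambda)$. Its cross-covariances vanish because the two halves are centered and depend on different variables. Take
$$J=\frac\pi2\begin{pmatrix}0&-I_r\\I_r&0\end{pmatrix},\qquad\text{so that}\qquad e^JW_\nu=(-w_\nu,w'_\nu).$$
The polynomial $f_\nu=F(w'_\nu)$ has degree at most $K$. By Proposition 9, for large $\nu$ there is $\psi_\nu\in\mathcal D_L^{m_\nu+d_\nu}$ with
$$\|\overline P_\nu\circ\psi_\nu-f_\nu\|_{\mathbb H^1}+\|f_\nu-R_\nu P_\nu\|_{\mathbb H^1}\le L\eta+\|R_\nu(F(w_\nu)-P_\nu)\|_{\mathbb H^1}+o(1).$$
By (5), the norm on the right exceeds $\delta/2$ with probability at most $8\eta^2/\delta^2<\delta$. The failure probability therefore has upper limit less than $\delta$, a contradiction. ∎

For the theorems, assume $\|u\|_{\mathbb H^s}=1$ and $\varepsilon<1$. Set $\delta=\varepsilon/(3L^2)$ and $P=\sum_{j\le K}\Pi_ju$. For $\sigma\in\{0,1\}$ with $\sigma<s$, we can choose $K\ge1$, independently of $d$ and $u$, so that
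$$\|u-P\|_{\mathbb H^\sigma}\le(K+2)^{-(s-\sigma)/2}\le\delta^{3/2}.$$
Let $m_0$ be given by Proposition 12.

**Theorem 3.** Take $\sigma=1$. By (5), $\|R(u-P)\|_{\mathbb H^1}\le\delta$ with probability at least $1-2\delta$. With probability at least $1-3\delta\ge1-\varepsilon$, Proposition 12 thus gives $\psi$ such that $\|\overline u\circ\psi-Ru\|_{\mathbb H^1}\le3L\delta$. Composing with $\varphi=\psi^{-1}$ gives the bound $3L^2\delta=\varepsilon$. ∎

**Theorem 2.** Let $m=\lceil m_0K(K+1)/\delta^2\rceil$. If $d\le m$, take $\varphi={\rm id}$ and $f=P$. Otherwise, since $\|\nabla P\|_2^2\le K$, a permutation of the coordinates ensures
$$\sum_{i\le m_0}\|\partial_iP\|_2^2\le m_0K/d .$$
Let $P'$ be the Gaussian average of $P$ over these $m_0$ variables. The Poincaré inequality and (1) give $\|P-P'\|_{\mathbb H^1}^2\le m_0K(K+1)/d\le\delta^2$.

Apply Proposition 12 to $P'$, a polynomial on $\mathbb R^{d-m_0}$, with $m_0$ noise variables. We obtain $\psi\in\mathcal D_L^d$ and a polynomial $f$ in the first $m_0\le m$ variables with $\|P'\circ\psi-f\|_{\mathbb H^1}<\delta$. Hence $\|u\circ\psi-f\|_{\mathbb H^\sigma}\le3L\delta$, and $\varphi=\psi^{-1}$ satisfies the claim. ∎

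## Appendix E. Proofs of Proposition 13 and Theorem 4

**Proposition 13.** Let $\sigma=\eta/2$, and let $\mathcal B\subset\mathbb R^{2n}$ be a centered open ball of measure greater than $1-\eta$. Choose a smooth, radial, compactly supported function $\alpha:\mathbb R^{2n}\to[0,\arccos\sigma]$ which equals $\arccos\sigma$ on $\mathcal B$ and satisfies $\|v\|\,\|\nabla\alpha(v)\|\le\sigma/2$. It suffices to let $\alpha$ decrease slowly in $\log\|v\|$. Define
$$H(c,y)=y\cos\alpha(c,y)+c\sin\alpha(c,y).$$
This is one half of a map which acts as a rotation on every centered sphere, so $H$ sends $\gamma_{2n}$ to $\gamma_n$.

We have $\|\nabla_yH-\cos\alpha\,I_n\|_{\rm op}\le\sigma/2$ and $\cos\alpha\ge\sigma$. Each $H(c,\cdot)$ is therefore a strongly monotone diffeomorphism. Moreover $\|\nabla_yH\|_{\rm op}\le3/2$ everywhere, and $\nabla_yH=\sigma I_n$ on $\mathcal B$. Let $\rho(c,\cdot)\gamma_n$ be the image of $\gamma_n$ under $H(c,\cdot)$. The function $\rho$ is smooth and positive, $\rho-1$ has compact support, and $\int\rho(c,x)\,{\rm d}\gamma_n(c)=1$ for every $x$.

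There are smooth curves $c:\mathbb R\to\mathbb R^n$, constant near $\pm\infty$, which send $\gamma_1$ arbitrarily close to $\gamma_n$ in the weak topology. Such a curve rests at the atoms of a finitely supported approximation and moves quickly between them. As the approximation improves,
$$\overline\rho(x)=\int\rho(c(t),x)\,{\rm d}\gamma_1(t)$$
tends to $1$ uniformly with its first two derivatives, because the integrands and their $x$-derivatives are uniformly bounded and uniformly Lipschitz in $c$. Also, the probability that $(c(t),y)\in\mathcal B$ eventually exceeds $1-\eta$.

We correct $\overline\rho$ by the method of (Moser, 1965). The field
$$U=\nabla\mathcal A^{-1}(1-\overline\rho)=-\int_0^\infty e^{-t}e^{-t\mathcal A}\nabla\overline\rho\,{\rm d}t$$
is smooth and tends to zero uniformly with its first derivatives. The densities $\rho_\tau\gamma_n$, with $\rho_\tau=(1-\tau)\overline\rho+\tau$, solve the continuity equation with velocity $U/\rho_\tau$. The time-one map $T$ of this velocity sends $\overline\rho\gamma_n$ to $\gamma_n$. Fix the curve so that $T$ and $T^{-1}$ are $2$-Lipschitz and the above probability exceeds $1-\eta$.

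Let $\Phi$ be the standard normal distribution function. Put $\kappa(t,x)=\rho(c(t),x)/\overline\rho(x)$ and
$$h(t,x)=\Phi^{-1}\Big(\int_{-\infty}^t\kappa(t',x)\,{\rm d}\gamma_1(t')\Big).$$
Define $\theta$ as the composition
$$(t,y)\mapsto(t,x)=(t,H(c(t),y))\mapsto(h(t,x),x)\mapsto(h(t,x),T(x)).$$
The conditional law of $t$ given $x$ is $\kappa(\cdot,x)\gamma_1$. Thus $h(t,x)$ is standard normal and independent of $x$, and $\theta$ preserves $\gamma_{1+n}$.

The first and third maps are bi-Lipschitz diffeomorphisms. For the second, $\kappa$ is bounded above and away from zero, so the ratios $\Phi(h)/\Phi(t)$ and $(1-\Phi(h))/(1-\Phi(t))$ are too. The function $\Phi'\circ\Phi^{-1}$ is concave, symmetric about $1/2$ and vanishes at $0$, so the same holds for $\Phi'(h)/\Phi'(t)$. Hence $\partial_th=\kappa\Phi'(t)/\Phi'(h)$ is bounded above and away from zero. Since $\nabla_x\kappa$ is bounded and has zero mean in $t$,
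$$\|\nabla_xh\|\le C\min(\Phi(t),1-\Phi(t))/\Phi'(h)$$
is bounded as well. So $\theta\in\mathcal D_L^{1+n}$ for some $L$. The required bounds follow from $\nabla_y\theta_1=\nabla T\,\nabla_yH$. ∎

**Theorem 4.** Assume $\|u\|_{\mathbb H^s}=1$ and $\varepsilon<1$. Apply Theorem 2 with distortion $2$ and tolerance $\varepsilon/12$. This gives $\psi\in\mathcal D_2^d$ with $u\circ\psi=f+e$ and $\|e\|_{\mathbb H^1}\le\varepsilon/6$, where $f$ is a polynomial of degree at most $K$ in $n=\min(m,d)$ variables. Since $\|f\|_2\le2$, inequality (1) gives $\|\nabla f\|_4\le C_K$.

With $\theta$ from Proposition 13, define $\varphi$ by
$$\varphi^{-1}(t,y,y')=\big(\theta_0(t,y),\ \psi(\theta_1(t,y),y')\big),\qquad y'\in\mathbb R^{d-n}.$$
Then $\overline u\circ\varphi^{-1}=f(\theta_1)+e(\theta_1,y')$, and $(\theta_1,y')$ has law $\gamma_d$. Consequently
$$\mathcal J_1^{\rm FS}(\varphi)^{1/2}\le(\eta+3\eta^{1/4})C_K+\varepsilon/2 .$$
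This is at most $\varepsilon$ for an $\eta$ depending only on $K$ and $\varepsilon$. As $n\le m$, the distortion of $\varphi$ is bounded independently of $d$ and $u$. ∎

## Appendix F. Proof of Theorem 5

All constants in this proof are universal, and $d$ is large.

**Step 1: the function.** Let $N=\lceil e^{d/8}\rceil$, and let $b$ be the cutoff of Appendix A. For $v_1,\dots,v_N\in\mathbb R^d$, set
$$\pi_j(x)=\frac{e^{v_j\cdot x}}{\sum_ie^{v_i\cdot x}},\qquad u_j(x)=\frac1{\sqrt d}\,b\big(\pi_j(x)-\tfrac14\big)\,b\big(v_j\cdot x-\tfrac d4\big),\qquad u=\sum_ju_j .$$
The function $u_j$ and its derivatives vanish outside $\{\pi_j>1/2\}$, and these sets are disjoint. In particular $0\le u\le d^{-1/2}$. We claim that the vectors can be chosen so that
$$\max_j\|v_j\|\le2\sqrt d,\qquad\gamma_d(u=d^{-1/2})\ge c_0>0.\tag{13}$$

Draw the $v_j$ independently from $\gamma_d$. By Gaussian concentration, the first condition fails with probability at most $Ne^{-d/2}\to0$. Fix $x$ with $\beta=\|x\|\ge0.9\sqrt d$. The variables $G_j=v_j\cdot x/\beta$ are independent and standard normal. Define $t$ by $\mathbb P(G_1>t)=1/N$. Gaussian tail asymptotics give $t\sim\sqrt d/2$ and
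$$0.4\sqrt d\le t\le0.6\beta,\qquad N\Phi'(t)\le2t,\qquad\mathbb P(G_1\ge t+4/\beta)\ge e^{-3}/N .$$
It follows that
$$N\,\mathbb E\big[e^{\beta(G_1-t)}\mathbf 1_{G_1\le t}\big]\le N\Phi'(t)\int_0^\infty e^{-(\beta-t)y}\,{\rm d}y\le3 .$$

For a given $j$, all $G_i$ with $i\ne j$ are at most $t$ with probability at least $1/e$. By Markov's inequality, $\sum_{i\ne j}e^{\beta(G_i-t)}\le18$ with probability at least $1/e-1/6>1/5$. If in addition $G_j\ge t+4/\beta$, which is an independent event, then $\pi_j(x)\ge e^4/(e^4+18)>3/4$ and $v_j\cdot x\ge0.36d$. In that case $u_j(x)=d^{-1/2}$.

These events are disjoint for different $j$, so $\mathbb P(u(x)=d^{-1/2})\ge e^{-3}/5$. Integrating over $x$ shows that $\gamma_d(u=d^{-1/2})$ has expectation at least $e^{-3}/6$. As this random variable is at most one, both conditions in (13) hold for some choice of the vectors, with $c_0=e^{-3}/12$.

Fix such a choice and write $\overline v=\sum_i\pi_iv_i$. Then
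$$\nabla\pi_j=\pi_j(v_j-\overline v),\qquad\nabla^2\pi_j=\pi_j\Big[(v_j-\overline v)^{\otimes2}-\sum_i\pi_i(v_i-\overline v)^{\otimes2}\Big].$$
By (13) and disjointness, $\|\nabla u\|\le C_1$ and $\|\nabla^2u\|\le C_1\sqrt d$ everywhere, for some $C_1\ge1$. Furthermore,
$$\gamma_d(u_j\ne0)\le\gamma_d(v_j\cdot x>d/4)\le e^{-d/128}.$$

**Step 2: an entropy inequality.** Write ${\rm Ent}(h^2)=\mathbb E[h^2\log h^2]-\mathbb E[h^2]\log\mathbb E[h^2]$. We use subadditivity of entropy over product measures and the Gaussian logarithmic Sobolev inequality ${\rm Ent}(h^2)\le2\|\nabla h\|_2^2$. We also use its Euclidean form: if $\int_{\mathbb R^m}\rho^2\,{\rm d}z=1$ and $a>0$, then
$$\int\rho^2\log\rho^2\,{\rm d}z\le2a\int\|\nabla\rho\|^2\,{\rm d}z-\frac m2\log(2\pi e^2a).$$
See (Bakry et al., 2014, Chapters 5 and 6).

Let $h$ be bounded, smooth and Lipschitz on $\mathbb R^{k+d}$, and let $z$ denote its first $m$ variables. In these variables, apply the Euclidean form to $\rho$ proportional to $h\sqrt{\gamma_m}$, using $\|\nabla_zh-zh/2\|^2\le2\|\nabla_zh\|^2+\|z\|^2h^2/2$. In the other variables, apply the Gaussian form. For $0<a\le1$, subadditivity gives
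$${\rm Ent}(h^2)\le2\|\nabla_\perp h\|_2^2+4a\|\nabla_zh\|_2^2+\mathbb E\Big[\Big(\frac m2\log\frac1a+\frac32\|z\|^2\Big)h^2\Big].\tag{14}$$

**Step 3: conclusion.** Let $\varphi\in\mathcal D_L^{k+d}$ and $h_j=\overline u_j\circ\varphi^{-1}$. Since $\varphi$ preserves the measure, Jensen's inequality and (13) give
$$\sum_j{\rm Ent}(h_j^2)\ge\sum_{j:\,u_j\not\equiv0}\|u_j\|_2^2\log\frac1{\gamma_d(u_j\ne0)}\ge\frac d{128}\|u\|_2^2\ge\frac{c_0}{128}.$$
At each point, at most one $h_j$ has a nonzero value or gradient. Summing (14) over $j$ therefore yields
$$\frac{c_0}{128}\le2\mathcal J_m^{\rm FS}(\varphi)+4aC_1^2L^2+\frac m{2d}\Big(\log\frac1a+3\Big).$$
Choose $a=c_0/(1024\,C_1^2L^2)$. Then $\mathcal J_m^{\rm FS}(\varphi)\ge c_0/512-Cm\log(2L)/d$. Replacing $u$ with $u/C_1$ proves the theorem. ∎
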